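# The Complexity of Learning a Gaussian from Data Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a multivariate Gaussian to data missing at random (MAR) is the textbook use of the EM algorithm. We show that no polynomial-time algorithm solves this problem unless NP = RP. The hardness holds for a correctly specified, well-conditioned Gaussian that is determined by polynomially many samples. The mechanism is known, and it decides whether to record each coordinate from the values recorded before it. Such a mechanism partitions space into convex cells, so the result also settles, in the negative, the unknown-covariance case of learning Gaussians from convex coarse data. The same construction shows that $2^{\Omega(d^{1/3})}$ samples can be necessary in dimension $d$ although every pair of coordinates is observed with constant probability. On the positive side, we give a polynomial-time algorithm for every unknown MAR mechanism that leaves a constant fraction of the rows complete.

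## 1 Introduction

Values often go missing because of other values. A clinician orders a second test only when the first is abnormal, a questionnaire skips a page after a certain answer, and a sensor wakes up when its neighbour fires. In each case the decision to record depends on what has already been recorded, so the data are *missing at random* [Rub76]. The mechanism then cancels from the likelihood, and the standard recipe is to fit a multivariate Gaussian by Expectation–Maximisation (EM) [DLR77].

The difficulty is computational. The observed-data log-likelihood is not concave in the covariance, and EM is a local method. One might hope that this is harmless when the model is correct and the sample is large. That hope is justified when entries are missing *completely* at random (MCAR), since each covariance can be estimated from the rows containing both of its coordinates. It is also justified when only the mean is unknown. To our knowledge, whether a general Gaussian can be learned in polynomial time under MAR has remained open.

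We answer this question. An MAR mechanism can keep revealing covariates until the conditional mean of a response is exponentially close to a prescribed value, and only then reveal the response. The data then show the squares of certain covariances and chosen linear combinations of them, while hiding their signs. Recovering the signs is NP-hard. The construction uses a very large number of rare patterns. When a few frequent patterns cover all pairs of coordinates, a sequence of convex programs recovers the Gaussian.

**Contributions.** (1) We prove that learning a Gaussian under MAR is NP-hard under randomised reductions, even when polynomially many samples suffice (Theorem 4.3). (2) We deduce the same for convex coarse data with unknown covariance (Corollary 4.5). (3) We show that observing every $k$-tuple of coordinates with probability $\Omega(k^{-1/2})$ does not give polynomial sample complexity (Theorem 4.2). (4) We give an algorithm with running time $d^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(1/\varepsilon)$ when rows are complete with probability $\alpha$, and extend it to data with no complete rows (Theorem 6.4).

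## 2 Related Work

*Likelihood methods* are the classical approach. Even the bivariate Gaussian likelihood with missing entries can have several local maxima [HS10], and the guarantees for EM in [BWY17] require a good initialisation. Multimodality alone does not exclude other efficient estimators. *Moment methods*, for instance, succeed under MCAR [Lou14]. Under general MAR, recent work proves nonparametric convergence rates assuming positivity [CN26, ZHKN26], without bounds that are polynomial in the dimension.

A second strand studies *coarse data*, where one sees only the cell of a partition that contains the sample. Fotakis et al. [FKKT21] introduced the information-preservation condition used below. They showed that a Gaussian mean can be learned efficiently when the cells are convex, and that the problem is NP-hard for non-convex cells. Kalavasis et al. [KMZZZ26] characterised identifiability and gave efficient algorithms for convex partitions. Both works assume a known covariance. Our reduction shares with that of [FKKT21] the plan of simulating the samples without knowing the solution. The new task is to do so with convex cells, and in fact with missing entries alone.

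A third strand allows data *missing not at random*. Bhattacharyya et al. [BDGW25] learn a Gaussian under self-censoring when every pair of coordinates is observed often enough. They also learn the mean under linear-threshold missingness when the covariance is known. Verchand et al. [VPHK26] give evidence of statistical–computational gaps under non-ignorable contamination. Our lower bounds concern ignorable mechanisms. Using only the complete rows leads to estimation under unknown truncation, where the algorithms of [KTZ19, LMZ24] need regularity of the truncation set. We assume no regularity of the mechanism.

Our algorithm combines known components. Squared Hermite expansions go back to [GN87], and positive semi-definite (PSD) models to [MBR20, RC21]. Basteri et al. [BCR26] use the convexity and closed-form marginals of the masked PSD likelihood for nonparametric estimation under MCAR, and we use the same two properties. Robustness of maximum likelihood over convex models is due to Baraud and Birgé [BB18]; our short proof uses a test function from [vdG96, Sur21]. The initialisation and the use of anti-concentration follow [DGTZ18]. We add a regression step that returns to the Gaussian family, and we show that repeating the two steps contracts the error at a fixed polynomial degree.

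## 3 Problem Formulation

**Notation.** For $S\subseteq[d]$, let $x_S$ be the corresponding subvector and $p_S$ the marginal of a density $p$. We write $|\cdot|$ for the Euclidean norm, $\mathrm{TV}$ for total variation, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. All Gaussians are nondegenerate, and a *quadratic* is a polynomial of degree at most two. The letters $c,C$ denote positive absolute constants. Set
$$\mathcal G_d=\{\mathcal N(0,\Sigma):\tfrac12I\preceq\Sigma\preceq2I\}.$$

**Missing-data mechanism.** An MAR mechanism is a family of measurable functions $\pi_S\ge0$ with $\sum_{S\subseteq[d]}\pi_S(x_S)=1$ for every $x$. We draw $X\sim p^\star$, draw the *pattern* $S$ with probability $\pi_S(X_S)$, and observe the row $(S,X_S)$. If $X\sim p$, the law $P_p$ of a row has density
$$(S,x_S)\mapsto\pi_S(x_S)\,p_S(x_S).$$

A mechanism is *ordered* if it scans the coordinates from first to last and decides deterministically whether to reveal each one, using only the values revealed so far. It is MAR: if it outputs $S$ on $x$, it makes the same decisions on every $x'$ with $x'_S=x_S$. These are simple cases of the sequential mechanisms of [RG97]. Mixtures of MAR mechanisms are again MAR.

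**Learning goal.** From independent rows generated by a Gaussian $p^\star$, we want $\hat p$ with $\mathrm{TV}(\hat p,p^\star)\le\varepsilon$, with probability at least $2/3$.

**Identifiability.** We distinguish three conditions on the mechanism at $p^\star$.

- *Pair coverage $\alpha$:* every pair of coordinates is jointly observed with probability at least $\alpha$.
- *Information preservation $\alpha$* [FKKT21]: $\mathrm{TV}(P_p,P_{p^\star})\ge\alpha\,\mathrm{TV}(p,p^\star)$ for every Gaussian $p$.
- *Pattern coverage $\alpha$:* every pair of coordinates lies in some single pattern of probability at least $\alpha$.

Positive pair coverage identifies $p^\star$, because two Gaussian marginals that agree on a set of positive measure are equal. Information preservation makes the problem statistically easy.

**Lemma 3.1.** *If $p^\star\in\mathcal G_d$ and information preservation $\alpha$ holds, then $n=O\big(d^2\log(2d/\alpha\varepsilon)/(\alpha\varepsilon)^2\big)$ rows suffice, even if the mechanism is unknown.*

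*Proof.* Maximise $\prod_ip_{S_i}(X_{i,S_i})$ over a TV-net of $\mathcal G_d$ of radius $r=\min\{\alpha\varepsilon/2,1/(10n)\}$. The net has log-cardinality $O(d^2\log(d/r))$. Let $p_0$ be its point nearest to $p^\star$. At a cost of $1/10$ in probability, we may assume that the rows come from $P_{p_0}$.

If $\mathrm{TV}(p,p^\star)>\varepsilon$, then $\mathrm{TV}(P_p,P_{p_0})\ge\alpha\varepsilon/2$. Markov's inequality for the square root of the likelihood ratio shows that $p$ beats or ties $p_0$ with probability at most $e^{-n\alpha^2\varepsilon^2/8}$. A union bound concludes. ∎

## 4 Lower Bounds

**Proof roadmap.** We first build a rule that steers a weighted sum of revealed values to a target. Steering to zero hides one sign and gives the sample lower bound. Steering several sums encodes a system of Boolean equations and gives the computational lower bound.

### 4.1 Setup

Write $X=(x,y)$ with $y$ scalar. For $|v|\le1/2$, let $p_v\in\mathcal G_d$ be the law under which $x$ is standard Gaussian and
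$$y=\langle v,x\rangle+\sqrt{1-|v|^2}\,Z,$$
with $Z\sim\mathcal N(0,1)$ independent of $x$. Suppose an MAR mechanism acting on $x$ reveals $x_S$. The hidden coordinates remain independent standard Gaussians, so
$$y\mid(S,x_S)\sim\mathcal N\big(\langle v_S,x_S\rangle,\ 1-|v_S|^2\big).\tag{1}$$
We also use the standard identity, valid for unit vectors $u$,
$$\Pr_{p_v}\big(y\langle u,x\rangle>0\big)=\tfrac12+\tfrac1\pi\arcsin\langle u,v\rangle.\tag{2}$$

### 4.2 The steering rule

Fix an integer $T\ge2$ and set
$$R=(300T)^2,\qquad L=TR,\qquad\zeta=80\cdot2^{-T}.$$
A *block* is a vector $x\in\mathbb R^L$, cut into $T$ consecutive *levels* of $R$ coordinates. Coordinates in level $i$ have weight $w_t=2^{1-i}$. Thus $w_1=1$ and $R\le|w|^2\le4R/3$.

> **Steering rule.** The inputs are an offset $r_0$ and a forced set $F$, which is empty or consists of two consecutive indices.
>
> 1. Set $r=r_0$. Coordinates in $F$ are always revealed.
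> 2. In each level, reveal the coordinates outside $F$ one at a time, adding $w_tx_t$ to $r$. As soon as the sign of $r$ differs from its sign at the start of the level, hide the remaining unforced coordinates of that level. Zero counts as positive.
> 3. If $F=\{t-1,t\}$, add $w_{t-1}x_{t-1}+w_tx_t$ to $r$ at the end of the level containing $t$.
>
> The run *succeeds* if $|r|\le\zeta$ after the last level.

This is an ordered mechanism. If it reveals the set $S$, the final value is $r=r_0+\langle w_S,x_S\rangle$. At least one coordinate of the first level is revealed, so $|w_S|\ge1$.

**Lemma 4.1.** *If $x$ is standard Gaussian and $|r_0|\le T$, the run succeeds with probability at least $4/5$.*

The proof is in Appendix A.1.

### 4.3 Sample complexity

**Theorem 4.2.** *Let $k\ge2$ and $d\ge Ck$. There are an MAR mechanism and two Gaussians in $\mathcal G_d$ with the following properties. Under either Gaussian, every set of $k$ coordinates is jointly observed with probability at least $c/\sqrt k$. Every estimator that achieves accuracy $1/20$ for both Gaussians needs at least $c\,2^{c(d/k)^{1/3}}$ rows, even if it knows the mechanism.*

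*Proof.* Let $K=2k$, and take the largest $T$ with $KL+1\le d$. Then $T\ge c(d/k)^{1/3}$. Let $x$ consist of $K$ blocks $x^{(1)},\dots,x^{(K)}$ and of padding coordinates, which are always revealed. Let $v$ equal $\gamma w$ on every block and zero on the padding, with $\gamma>0$ chosen so that $|v|=1/2$. By (2), $\mathrm{TV}(p_v,p_{-v})\ge1/3$.

The mechanism picks a uniformly random block $j$ and reveals all other blocks. It then steers block $j$ with $F=\emptyset$ and offset $r_0=\sum_{i\ne j}\langle w,x^{(i)}\rangle$. It reveals $y$ exactly when the run succeeds.

The offset is a centred Gaussian with standard deviation at most $CT\sqrt k$. By Lemma 4.1, for each $j$ the run succeeds with probability at least $c/\sqrt k$. Any $k$ coordinates avoid at least half of the blocks, which proves the coverage claim.

When $y$ is revealed, (1) gives it the conditional mean $\pm\gamma r$, where $|\gamma r|\le\zeta$. Its conditional variance is the same under both Gaussians and is at least $3/4$. Hence $\mathrm{TV}(P_{p_v},P_{p_{-v}})\le C\zeta$. An estimator of accuracy $1/20$ distinguishes the two cases with probability $2/3$, which requires $Cn\zeta\ge1/3$. ∎

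### 4.4 Computational complexity

Information preservation excludes the preceding example. We now show that it does not make learning tractable. Algorithms here are randomised Turing machines, which may read the observed values to any polynomial precision.

**Theorem 4.3 (Hardness under MAR).** *Fix $\theta\in(0,1)$. Suppose an algorithm, given a description of the mechanism and access to rows, learns $p^\star$ to accuracy $1/20$ in time $\mathrm{poly}(d)$ whenever:*

1. *$p^\star=p_v$ for some $|v|\le1/2$;*
2. *the mechanism is ordered, runs in polynomial time, and always reveals all but a fixed set of at most $d^\theta$ coordinates;*
3. *pair coverage $d^{-\theta}$ and information preservation $d^{-\theta}$ hold.*

*Then $\mathrm{NP}=\mathrm{RP}$. The same holds if the algorithm may output any polynomial-time sampler in place of a Gaussian.*

**The source problem.** Valiant and Vazirani [VV86] proved that NP = RP if a randomised polynomial-time algorithm finds the satisfying assignment of every Boolean formula that has exactly one. Write such a formula with AND and NOT gates, and introduce one $0/1$ variable per gate. Encode $z=a\wedge b$ by $a+b=2z+s$, with a fresh $0/1$ variable $s$. Encode $z=\neg a$ by $a+z=1$, and set the output variable to $1$. This preserves the number of solutions.

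After changing to signs, it suffices to find the unique solution of
$$B\sigma=\beta,\qquad\sigma\in\{\pm1\}^k,\tag{3}$$
where $\beta\in\mathbb Z^m$ and each row of $B\in\{0,\pm1,\pm2\}^{m\times k}$ has at most four nonzero entries. We recover one sign $\sigma_{j_0}$ at a time.

**The Gaussian.** Let $N=\max\{k+m,N_0\}$ for a large absolute constant $N_0$, and take $T=N$. The coordinates are, in order, a vector $x^{(0)}\in\mathbb R^{d_0}$, blocks $x^{(1)},\dots,x^{(k)}$, and $y$. Set
$$\gamma=\frac1{4k\sqrt R},\qquad\gamma_{j_0}=k\gamma,\qquad\gamma_j=\gamma\quad(j\ne j_0),$$
$$v^\sigma=(0,\ \gamma_1\sigma_1w,\ \dots,\ \gamma_k\sigma_kw).$$
Then $|v^\sigma|\le1/2$, $\sum_j\gamma_j\le1$ and $\gamma_{j_0}|w|\ge1/4$. The target is $p^\star=p_{v^\sigma}$, where $\sigma$ solves (3).

**The mechanism.** The vector $x^{(0)}$ is always revealed, and its first entry selects a *mode*. Split $[0,1)$ into $M=k(L-1)+m$ equal intervals, one for each pair mode and each equation mode below.

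- *Covariate mode*, when $x^{(0)}_1<0$. Reveal all blocks and hide $y$.
- *Response mode*, when $x^{(0)}_1\ge1$. Hide all blocks and reveal $y$.
- *Pair mode $(j,t)$*, for $j\in[k]$ and $2\le t\le L$. Steer block $j$ with offset $0$ and $F=\{t-1,t\}$, and hide the other blocks. Reveal $y$ exactly when the run succeeds.
- *Equation mode $e$*, for $e\in[m]$. Steer each block $j$ with $B_{ej}\ne0$, using the offset $-B_{ej}\gamma/\gamma_j$ and $F=\emptyset$. Hide the other blocks. Reveal $y$ exactly when all runs succeed.

This mechanism is ordered and does not depend on $\sigma$. Every mode has probability at least $1/(5M)$. By Lemma 4.1, every mode other than the covariate mode reveals $y$ with conditional probability at least $(4/5)^4>2/5$.

**Lemma 4.4.** *There is an absolute constant $C_0$ such that, for every $d_0\ge1$, if $\sigma$ is the only solution of (3), then pair coverage $N^{-C_0}$ and information preservation $N^{-C_0}$ hold at $p_{v^\sigma}$.*

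The proof is in Appendix A.2. The pair modes force the covariance of $y$ with block $j$ to be close to $\pm\gamma_jw$, and the equation modes force these signs to solve (3).

*Proof of Theorem 4.3.* Enlarge $C_0$ so that $kL+1<N^{C_0}$, and choose $d_0$ so that $d=\lceil N^{C_0/\theta}\rceil$. By Lemma 4.4, conditions 1–3 hold.

We simulate a row without knowing $\sigma$. Draw a standard Gaussian $x$ and run the mechanism, and let $S_j$ be the set revealed in block $j$. If $y$ is to be revealed, its conditional variance in (1) is
$$1-\sum_j\gamma_j^2|w_{S_j}|^2,$$
which does not involve $\sigma$. Its conditional mean is $0$ in the response mode and is within $\zeta$ of $0$ in a pair mode. In equation mode $e$, it is within $\zeta$ of
$$\sum_j\gamma_j\sigma_j\cdot B_{ej}\gamma/\gamma_j=\gamma\beta_e.$$
Draw $y$ with the exact variance and with mean $0$ or $\gamma\beta_e$, as appropriate. The simulated row is within $C\zeta=O(2^{-N})$ of $P_{p^\star}$ in total variation. Polynomially many simulated rows are therefore within $o(1)$ of real ones.

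Only polynomial precision is needed. Each comparison or rounding in the simulation involves a quantity with a Gaussian component of standard deviation at least $2^{-N}$. Near ties can thus be given exponentially small probability.

Run the learner, and sample from its output to estimate the probability of $\{y\langle w,x^{(j_0)}\rangle>0\}$ to within $1/100$. By (2), the true probability differs from $1/2$ by at least $1/(4\pi)>1/20+1/100$, in the direction of $\sigma_{j_0}$. A majority over $O(\log(2k))$ repetitions for each $j_0$ recovers $\sigma$ with high constant probability, in time $\mathrm{poly}(N)$. ∎

For an ordered mechanism, the sets $\{X':X'_S=X_S\}$, with $S$ the pattern produced on $X$, partition $\mathbb R^d$ into affine subspaces. Observing a row is the same as observing its cell. This gives the following.

**Corollary 4.5 (Convex coarse data).** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm learns a Gaussian with unknown covariance from an $\alpha$-information-preserving convex partition in time $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$. This holds even for known mean zero, condition number at most $3$, and a known partition into axis-parallel affine subspaces.*

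## 5 Algorithm

We now turn to an unknown MAR mechanism with frequent patterns.

**Assumptions.** We assume one of the following, with $\alpha\le1/2$ and $\kappa$ known.

(a) Rows are complete with probability at least $\alpha$, and $p^\star$ is an arbitrary Gaussian.

(b) Pattern coverage $\alpha$ holds, and the covariance of $p^\star$ satisfies $I\preceq\Sigma^\star\preceq\kappa I$.

Both conditions concern average probabilities. The functions $\pi_S$ may be discontinuous and may vanish on most of the space.

**PSD model around a Gaussian.** Fix a Gaussian $p$ and a degree $D$. Let $\phi(x)\in\mathbb R^\ell$, with $\ell=\binom{d+D}{D}$, list the Hermite polynomials of degree at most $D$, orthonormal in $L^2(p)$. For $Q\succeq0$ with $\operatorname{tr}Q=1$, the function
$$q_Q(x)=p(x)\,\phi(x)^\top Q\phi(x)$$
is a density. Its marginals are
$$q_{Q,S}(x_S)=p_S(x_S)\operatorname{tr}\big(QA(S,x_S)\big),\qquad A(S,x_S)=\mathbb E_p\big[\phi(X)\phi(X)^\top\mid X_S=x_S\big].$$
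The entries of $A$ are explicit Gaussian moments. Writing $A_i=A(S_i,X_{i,S_i})$, maximum likelihood is the following convex program.

> **Fitting step**
> $$\max_{Q\succeq0,\ \operatorname{tr}Q=1}\ \frac1n\sum_{i=1}^n\log\operatorname{tr}(QA_i).\tag{F}$$

**Returning to a Gaussian.** The fitted density $\hat q$ need not be close to $p^\star$ everywhere. However, $\hat q_S$ is close to $p^\star_S$ at most points where a frequent pattern $S$ occurs. Since $\log p^\star_S$ is quadratic, we can extrapolate from those points. Let $\hat\nu_S$ be the empirical law of the rows with pattern $S$ in a fresh batch.

> **Regression step**
> $$\min_{g\text{ quadratic}}\ \mathbb E_{\hat\nu_S}\big|\log\hat q_S-g\big|.\tag{R}$$
> Return the Gaussian on $\mathbb R^S$ proportional to $e^{\hat g}$, where $\hat g$ is the computed solution. Abort if $e^{\hat g}$ is not integrable.

**Assembling the marginals.** Under (a), let $\mathcal S=\{[d]\}$; there is nothing to assemble. Under (b), let $\mathcal S$ contain the patterns with frequency at least $3\alpha/4$ among $C/\alpha^2$ preliminary rows. Given a Gaussian for each $S\in\mathcal S$, copy each mean entry and each symmetric pair of covariance entries from one pattern containing it. Then project the covariance, in Frobenius norm, onto $\{I\preceq\Sigma\preceq\kappa I\}$.

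**The full procedure.** Initialise $p$ by assembling the Gaussians with the means and covariances of the $\hat\nu_S$. In each round, solve (F) around $p$, solve (R) for every $S\in\mathcal S$, and assemble the results into a new $p$. Both programs use fresh batches of $n$ rows and are solved to additive accuracy $\eta$.

## 6 Theoretical Guarantees

**Proof roadmap.** We measure error by relative Fisher information. The initial error does not depend on $d$. The fitting step divides it by $D$, and the regression step multiplies it by a power of $1/\alpha$. A large constant degree therefore gives a contraction.

### 6.1 Setup and risk

For a Gaussian $p=\mathcal N(\mu,\Sigma)$ on $\mathbb R^S$, define
$$J(p)=\mathbb E_{p^\star_S}\big|\Sigma^{1/2}\nabla\log(p^\star_S/p)\big|^2.$$
This quantity is affine invariant. In coordinates where $p^\star_S$ is standard, it equals
$$\|\Sigma^{-1/2}(I-\Sigma)\|_F^2+|\Sigma^{-1/2}\mu|^2.$$
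In those coordinates, every eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda+1/\lambda-2\le J(p)$. Hence
$$\lambda_{\min}(\Sigma)\,J(p)\ \le\ \|\Sigma-I\|_F^2+|\mu|^2\ \le\ J(p)\big(J(p)+2\big).\tag{4}$$
The Gaussian log-Sobolev inequality and Pinsker's inequality give $\mathrm{TV}(p,p^\star_S)\le\sqrt{J(p)}/2$.

In the next three lemmas, $S$ is a pattern of probability at least $\alpha/2$. The batch size $n$ is a sufficiently large fixed polynomial in $\ell,1/\alpha,1/\eta,1/\delta$, and each conclusion holds with probability at least $1-\delta$. The proofs are in Appendices A.3–A.5.

### 6.2 The three steps

**Lemma 6.1 (Initialisation).** *The Gaussian with the mean and covariance of $\hat\nu_S$ has $J\le C\alpha^{-6}$.*

**Lemma 6.2 (Fitting).** *Suppose $J(p)\le D$, and set $\xi^2=\eta+J(p)/D$. The output of (F) satisfies $H^2(P_{\hat q},P_{p^\star})\le21\xi^2$.*

**Lemma 6.3 (Regression).** *Suppose $H^2(P_{\hat q},P_{p^\star})\le21\xi^2$ and $\eta\le\xi^2\le c\alpha^6$. Then (R) returns a Gaussian with $J\le C\alpha^{-5}\xi^2$.*

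### 6.3 Combined convergence

**Theorem 6.4.** *Let $\varepsilon\in(0,1)$ and let the mechanism be any unknown MAR mechanism. Take $D=\Theta(\alpha^{-12})$ under (a) and $D=\Theta(\kappa^3\alpha^{-19})$ under (b), with sufficiently large constants. With probability at least $2/3$, the procedure returns a Gaussian within $\varepsilon$ of $p^\star$ in total variation. It uses $(d+1)^{O(D)}\mathrm{poly}(1/\varepsilon)$ rows and time.*

*Proof.* Under (b), uniform convergence of the pattern frequencies shows that, with probability $9/10$, $\mathcal S$ contains every pattern of probability at least $\alpha$ and none of probability below $\alpha/2$. In particular, $|\mathcal S|\le2/\alpha$.

Let $J_S$ be the errors of the Gaussians being assembled. By (4), their squared parameter errors in the original coordinates are at most $\kappa^2J_S(J_S+2)$. The assembled squared error is at most the sum of these, and projection does not increase it. Whitening by $\Sigma^\star$ does not increase it either, and leaves a covariance with smallest eigenvalue at least $1/\kappa$. Using (4) again,
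$$J(p)\le\Gamma\max_{S\in\mathcal S}J_S(J_S+2),\qquad\Gamma=2\kappa^3/\alpha.$$
Under (a), $J(p)=J_{[d]}$ and we put $\Gamma=1$.

By Lemma 6.1, the initial error is at most $J_0$, where $J_0=C\alpha^{-6}$ under (a) and $J_0=C\kappa^3\alpha^{-13}$ under (b). In both cases $J_0\ge\Gamma$. For a large constant $C_1$, choose
$$D=\lceil C_1\alpha^{-6}J_0\rceil,\qquad\eta=\frac{\alpha^6\varepsilon^2}{C_1\Gamma}.$$
If $J(p)\le J_0$, then $\xi^2\le2\alpha^6/C_1$. Lemmas 6.2 and 6.3 give $J_S\le C\alpha^{-5}\xi^2\le1$. The next iterate therefore satisfies
$$J(p^+)\le3\Gamma C\alpha^{-5}\big(\eta+J(p)/D\big)\le\tfrac12\varepsilon^2+\tfrac12J(p)\le J_0.$$
After $r=\lceil\log_2(J_0/\varepsilon^2)\rceil$ rounds, $J(p)\le2\varepsilon^2$, so $\mathrm{TV}(p,p^\star)\le\varepsilon$. Take $\delta=c\alpha/r$ and apply a union bound.

For the cost, $\ell\le(d+1)^D$, and the Gaussian moments in $A_i$ take $(d+1)^{O(D)}$ operations. Restricting (F) to $Q\succeq\eta I/(4\ell)$ loses at most $\eta/2$ in value. On that set the gradient has Frobenius norm at most $4\ell/\eta$, so projected gradient ascent needs $\mathrm{poly}(\ell/\eta)$ steps. Problem (R) is a linear program. We suppress polynomial factors in the bit length of the data. ∎

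## 7 Discussion

**Limitations and future directions.** First, the lower bounds are worst-case statements. Their mechanisms are tuned to the weights $w$, and they do not predict how EM behaves on a typical data set. They do show that MAR, correct specification and polynomial sample complexity cannot together imply a polynomial-time guarantee, unless NP = RP. Second, Theorem 6.4 is polynomial only for fixed $\alpha$ and $\kappa$, and its exponent is far from practical. We do not know whether time $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$ is possible under assumption (a). Third, we have not optimised the exponent $1/3$ in Theorem 4.2, and Theorem 4.3 does not cover information preservation with an absolute constant.

## 8 Conclusion

Under MAR, observing every pair of coordinates frequently does not make a Gaussian statistically easy to learn. Information preservation does, but leaves the problem NP-hard, and the same holds for convex coarse data with unknown covariance. A constant fraction of complete rows restores polynomial time for every MAR mechanism.

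## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Let $G_i$ be the event that each of the first $i$ levels produces a sign change in step 2. Let $r_i$ be the value of $r$ at the end of level $i$, after step 3.

By Lemma B.1, the overshoot in level $i$ contributes at most $2^{1-i}$ to $\mathbb E[|r_i|;G_i]$. A forced pair added in that level has standard deviation at most $\sqrt5\cdot2^{1-i}$. Hence
$$\mathbb E[|r_i|;G_i]\le4\cdot2^{1-i}.$$

Level $i+1$ offers at least $R-2$ fresh Gaussian steps of size $2^{-i}$. Since $\sqrt{2\pi/(R-2)}\le3/\sqrt R$, Lemma B.1 gives
$$\Pr(G_i\setminus G_{i+1})\le\frac3{\sqrt R}\,\mathbb E\big[1+2^i|r_i|;G_i\big]\le\frac{27}{\sqrt R}.$$
Likewise $\Pr(G_1^c)\le3(1+T)/\sqrt R$. Summing, $\Pr(G_T^c)\le30T/\sqrt R=1/10$. Finally, Markov's inequality gives
$$\Pr(G_T,\ |r_T|>\zeta)\le8\cdot2^{-T}/\zeta=1/10.\qquad∎$$

### A.2 Proof of Lemma 4.4

Any two coordinates of $x$ are observed together in the covariate mode. The pair $(x^{(0)},y)$ is observed in the response mode, and each block coordinate is forced in some pair mode. This gives pair coverage $c/M$.

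Let $p$ be any Gaussian, and set $\tau=\mathrm{TV}(P_p,P_{p^\star})$. Write $a=O^*(\tau)$ if $|a|\le N^C\tau$ for an absolute constant $C$. Note that $M$, $L$, $|w|$ and $1/\gamma$ are bounded by fixed powers of $N$. We must show that $\mathrm{TV}(p,p^\star)=O^*(\tau)$. We may assume $\tau\le N^{-C'}$ for an absolute constant $C'$ as large as we wish, since otherwise the claim is trivial.

**Step 1. The law of the covariates.** Let $g=\log(p_x/p_x^\star)$, where the subscript denotes the $x$-marginal. The covariate mode and Lemma B.2 give
$$\tau\ge\tfrac12\mathbb E_{p^\star}\big[|e^g-1|;\ x_1^{(0)}<0\big]\ge c\min\{1,\|g\|_{L^2(p^\star)}\}\ge c\,\mathrm{TV}(p_x,p_x^\star).$$
The last inequality uses $\mathrm{TV}(p_x,p^\star_x)=\mathbb E_{p^\star}(1-e^g)_+\le\mathbb E_{p^\star}|g|$.

Replacing $p$ by the Gaussian $p^\star_x(x)\,p(y\mid x)$ therefore moves both $p$ and $P_p$ by at most $C\tau$. So we may assume that $x$ is standard under $p$.

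Let $b$ and $s^2$ be the mean and variance of $y$ under $p$. Let $v=\mathrm{Cov}_p(x,y)$ and $u=v-v^\sigma$. Given the revealed covariates $x_S$, the conditional means and variances of $y$ under $p$ and $p^\star$ differ by
$$\Delta_1=b+\langle u_S,x_S\rangle,\qquad\Delta_2=s^2-1-|v_S|^2+|v^\sigma_S|^2.$$
The law of $(S,x_S)$ is the same under both. Thus $\tau$ is the expectation, over rows where $y$ is revealed, of the TV distance between the two conditional laws. By Lemma B.3, for every mode except the covariate mode,
$$\mathbb E\big[\min\{1,|\Delta_1|+|\Delta_2|\}\ \big|\ \text{that mode, and }y\text{ revealed}\big]=O^*(\tau).\tag{5}$$

**Step 2. The response mode.** Here $\Delta_1=b+\langle v^{(0)},x^{(0)}\rangle$, and the mode has constant probability. Lemma B.2 and (5) give $|b|+|v^{(0)}|=O^*(\tau)$. Since $\Delta_2=s^2-1-|v^{(0)}|^2$, we also get $s^2-1=O^*(\tau)$. In particular, $|v|\le s\le2$.

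**Step 3. The direction in each block.** Consider pair mode $(j,t)$, and put $\rho_t=w_t/w_{t-1}\in\{1,\frac12\}$. The steering rule uses the forced pair only through $x^{(j)}_{t-1}+\rho_tx^{(j)}_t$. The standard Gaussian
$$Z=\big(x^{(j)}_t-\rho_tx^{(j)}_{t-1}\big)\big/\sqrt{1+\rho_t^2}$$
is independent of that combination and of all other coordinates of $x$. Condition on the latter quantities, which determine the mode, the pattern and success. Then $\Delta_1$ is an affine function of $Z$ with slope
$$\big(u^{(j)}_t-\rho_tu^{(j)}_{t-1}\big)\big/\sqrt{1+\rho_t^2}.$$
For all real $a,a'$ we have $\mathbb E\min\{1,|a+a'Z|\}\ge c\min\{1,|a'|\}$. So (5) gives $u^{(j)}_t-\rho_tu^{(j)}_{t-1}=O^*(\tau)$.

Since $w_t=\rho_tw_{t-1}$, the same bound holds with $v$ in place of $u$. Put $\lambda_j=v^{(j)}_1$. Induction on $t$, using $\rho_t\le1$, shows that these errors accumulate at most additively. Hence
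$$|v^{(j)}-\lambda_jw|=O^*(\tau).$$

**Step 4. The magnitude in each block.** In a pair mode for block $j$, Steps 2 and 3 give, for every realisation,
$$\Delta_2=(\gamma_j^2-\lambda_j^2)\,|w_{S_j}|^2+O^*(\tau).$$
As $|w_{S_j}|\ge1$, (5) yields $\lambda_j^2-\gamma_j^2=O^*(\tau)$. Dividing by $|\lambda_j|+\gamma_j\ge\gamma$ gives $|\lambda_j|-\gamma_j=O^*(\tau)$. With $\sigma'_j=\operatorname{sign}\lambda_j$, we conclude that
$$|v-v^{\sigma'}|=O^*(\tau).\tag{6}$$

**Step 5. The signs.** In equation mode $e$, write
$$\Delta_1=\big\langle(v^{\sigma'}-v^\sigma)_S,x_S\big\rangle+E,$$
$$|E|\le|b|+|\langle v^{(0)},x^{(0)}\rangle|+|v-v^{\sigma'}|\cdot|(x^{(1)},\dots,x^{(k)})|.$$
The bound on $|E|$ has expectation $O^*(\tau)$, with no dependence on $d_0$. This remains true after conditioning on an event of probability at least $c/M$.

When all runs succeed, the first term of $\Delta_1$ is within $2\zeta$ of $\gamma(B\sigma'-\beta)_e$. By (5),
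$$\min\{1,\gamma|(B\sigma'-\beta)_e|\}\le2\zeta+O^*(\tau)<\gamma,$$
once $N_0$ and $C'$ are large. The integer $(B\sigma'-\beta)_e$ is therefore zero. This holds for every $e$, so uniqueness gives $\sigma'=\sigma$.

**Step 6. Final bound.** Apply the upper bound of Lemma B.3 conditionally on all of $x$. With Step 2 and (6),
$$\mathrm{TV}(p,p^\star)\le C\big(|b|+|v-v^\sigma|+|s^2-1|\big)=O^*(\tau).\qquad∎$$

### A.3 Proof of Lemma 6.1

Work on the event of Lemma B.5, in coordinates where $p^\star_S$ is standard. Let $\mu$ and $\Sigma$ be the mean and covariance of $\hat\nu_S$.

Every quadratic satisfies $|\mathbb E_{\hat\nu_S}g|\le2\alpha^{-1/2}\|g\|$. Taking $g$ linear gives $|\mu|\le2\alpha^{-1/2}$. Taking $g=x^\top Ux-\operatorname{tr}U$ with $U$ symmetric, so that $\|g\|=\sqrt2\|U\|_F$, gives
$$\|\mathbb E_{\hat\nu_S}xx^\top-I\|_F\le3\alpha^{-1/2}.$$
Hence $\|\Sigma-I\|_F\le7/\alpha$.

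For a unit vector $u$, the function $g=\langle u,x-\mu\rangle$ has $\|g\|\ge1$. Therefore $u^\top\Sigma u\ge(\mathbb E_{\hat\nu_S}|g|)^2\ge c\alpha^4$. Inequality (4) concludes. ∎

### A.4 Proof of Lemma 6.2

**Step 1. A good candidate.** The function $f=\sqrt{p^\star/p}$ has norm one in $L^2(p)$. Let $f_j$ be its Hermite component of degree $j$, and let $\Sigma$ be the covariance of $p$. Then
$$\sum_jj\|f_j\|_{L^2(p)}^2=\mathbb E_p|\Sigma^{1/2}\nabla f|^2=J(p)/4.$$
The components of degree above $D$ thus have total squared norm $t^2\le J(p)/(4D)<1$. Let $\bar f$ be the normalised truncation of $f$ to degree $D$. The density $\bar q=p\bar f^2$ equals $q_{\bar Q}$ for a feasible rank-one matrix $\bar Q$, and
$$H^2(\bar q,p^\star)\le\|f-\bar f\|_{L^2(p)}^2=2-2\sqrt{1-t^2}\le J(p)/(2D).$$
Let $a,\hat a,a^\star$ be the densities of $P_{\bar q},P_{\hat q},P_{p^\star}$. By data processing, $h:=H(a,a^\star)$ satisfies $h^2\le J(p)/(2D)$.

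**Step 2. A bounded test.** For feasible $Q$, define the following function of a row, with $A=A(S,x_S)$:
$$\psi_Q=\frac{\operatorname{tr}((\bar Q-Q)A)}{\operatorname{tr}((\bar Q+Q)A)}\in[-1,1].$$
The denominator is positive almost surely, because $\operatorname{tr}(\bar QA)$ is a nonzero, nonnegative polynomial in $x_S$.

The matrix $(\bar Q+\hat Q)/2$ is feasible, and $\log z\ge1-1/z$. Approximate optimality of $\hat Q$ therefore gives
$$\frac1n\sum_i\psi_{\hat Q}(S_i,X_{i,S_i})\le\frac1n\sum_i\log\frac{\operatorname{tr}((\bar Q+\hat Q)A_i)}{2\operatorname{tr}(\hat QA_i)}\le\eta.$$
Each condition $\psi_Q>z$ is an affine inequality in $Q$, so this class has pseudo-dimension at most $\ell^2+1$. By Lemma B.4, with probability $1-\delta$, the function $\psi=\psi_{\hat Q}$ satisfies $\int a^\star\psi\le2\eta$.

**Step 3. Hellinger distance.** The factors $\pi_Sp_S$ cancel, so $\psi=(a-\hat a)/(a+\hat a)$. Put
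$$V=\int\frac{(a-\hat a)^2}{a+\hat a}\ \ge\ H^2(a,\hat a).$$
Both $a$ and $\hat a$ integrate to one because the mechanism is MAR. Hence $\int a\psi=V/2$. Also $\int a\psi^2\le V$. By Cauchy–Schwarz,
$$\Big|\int(a^\star-a)\psi\Big|\le h\,\big\|(\sqrt{a^\star}+\sqrt a)\psi\big\|_2\le h(2\sqrt V+h)\le V/4+5h^2.$$
Thus $V\le8\eta+20h^2$, and
$$H^2(\hat a,a^\star)\le2V+2h^2\le16\eta+21J(p)/D.\qquad∎$$

### A.5 Proof of Lemma 6.3

**Step 1. The fitted values.** Condition on $\hat q$. Let $\nu_S$ be the law of $X_S$ given pattern $S$. Put $r=\log(\hat q_S/p^\star_S)$, which is finite almost everywhere, and $\bar r=\min\{|r|,1\}$. Keeping only pattern $S$ in the Hellinger distance gives
$$\mathbb E_{\nu_S}(e^{r/2}-1)^2\le42\xi^2/\alpha.$$
We have $|e^{r/2}-1|\ge\bar r/3$. Since the batch is fresh, Hoeffding's inequality gives
$$\mathbb E_{\hat\nu_S}\bar r^2\le\mathbb E_{\nu_S}\bar r^2+\eta\le C\xi^2/\alpha.$$

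**Step 2. The regression error.** Let $g=\hat g-\log p^\star_S$, which is a quadratic. Approximate optimality gives $\mathbb E_{\hat\nu_S}(|r-g|-|r|)\le\eta$. Pointwise,
$$|r-g|-|r|\ \ge\ |g|-2\min\{|r|,|g|\}\ \ge\ |g|-2\bar r(1+|g|).$$
Lemma B.5 and Cauchy–Schwarz now yield
$$c\alpha^2\|g\|\le\eta+C\xi\alpha^{-1/2}+C\xi\alpha^{-1}\|g\|.$$
By assumption, $\xi$ is at most a small constant times $\alpha^3$, so the last term can be absorbed. We obtain $\|g\|\le C\xi\alpha^{-5/2}\le1/4$.

**Step 3. The new Gaussian.** In coordinates where $p^\star_S$ is standard, write
$$g=g_0+\langle b,x\rangle+\tfrac12(x^\top Ux-\operatorname{tr}U),\qquad\|g\|^2=g_0^2+|b|^2+\tfrac12\|U\|_F^2,$$
with $U$ symmetric. Then $\|U\|_F<1/2$. So $e^{\hat g}=p^\star_Se^g$ is proportional to a Gaussian with covariance $(I-U)^{-1}\preceq2I$. Its error satisfies
$$J\le2\,\mathbb E_{p^\star_S}|\nabla g|^2=2\big(|b|^2+\|U\|_F^2\big)\le4\|g\|^2\le C\alpha^{-5}\xi^2.\qquad∎$$

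## Appendix B: Extra Lemmas

The first lemma is a classical random-walk estimate, proved here for completeness.

**Lemma B.1.** *Let $W_i$ be a random walk with standard Gaussian steps, started at $z\ge0$, and let $\tau$ be the first time it is negative. For every $m\ge1$,*
$$\mathbb E[|W_\tau|;\tau\le m]\le1,\qquad\Pr(\tau>m)\le(1+z)\sqrt{2\pi/m}.$$

*Proof.* Given a crossing from position $u\ge0$, the overshoot has density proportional to $e^{-ut-t^2/2}$ on $t>0$. It is stochastically smaller than a half-normal variable, which proves the first claim.

Optional stopping then gives $\mathbb E[W_m^+;\tau>m]\le z+1$. Both $W_m^+$ and $\mathbf 1\{\tau>m\}$ are nondecreasing functions of the independent steps. By Harris's correlation inequality,
$$\mathbb E[W_m^+;\tau>m]\ge\mathbb E[W_m^+]\Pr(\tau>m)\ge\sqrt{m/2\pi}\,\Pr(\tau>m).\qquad∎$$

**Lemma B.2** ([CW01]). *Let $X$ be Gaussian and $g$ a nonzero quadratic, and put $\|g\|^2=\mathbb Eg(X)^2$. Then $\Pr(|g(X)|\le t\|g\|)\le C\sqrt t$ for all $t>0$. Consequently, for every event $E$ of probability at least $\beta$,*
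$$\Pr\big(|g(X)|\ge c\beta^2\|g\|\ \big|\ E\big)\ge\tfrac12.$$

**Lemma B.3** ([DMR18, Theorem 1.3]). *Let $V'\in[3/4,1]$ and $V>0$, and put $\Delta=|a-a'|+|V-V'|$. Then*
$$c\min\{1,\Delta\}\le\mathrm{TV}\big(\mathcal N(a,V),\mathcal N(a',V')\big)\le C\Delta.$$

**Lemma B.4** (see [VW96]). *For a class of $[-1,1]$-valued functions with pseudo-dimension $m$, with probability at least $1-\delta$, all empirical means over $n$ independent samples are within $C\sqrt{(m+\log(2/\delta))/n}$ of their expectations.*

**Lemma B.5.** *Let $S$ have probability at least $\alpha/2$, let $n\ge C(d+1)^4/(\alpha\delta)$, and write $\|g\|=\|g\|_{L^2(p^\star_S)}$. With probability at least $1-\delta$, at least $\alpha n/4$ rows have pattern $S$, and every quadratic $g$ on $\mathbb R^S$ satisfies*
$$\mathbb E_{\hat\nu_S}|g|\ge c\alpha^2\|g\|,\qquad\mathbb E_{\hat\nu_S}g^2\le\frac4\alpha\|g\|^2.$$

*Proof.* The bound on the number $n'$ of such rows is Chernoff's inequality. Given $n'$, these rows are independent with law $\nu_S\le(2/\alpha)p^\star_S$.

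By Lemma B.2, $\nu_S(|g|\ge c\alpha^2\|g\|)\ge1/2$. The sets $\{|g|\ge t\}$ have VC dimension $O(d^2)$. By Lemma B.4, all these empirical probabilities are at least $1/4$, which gives the first inequality.

For the second, take the orthonormal Hermite basis of the quadratics. Its Gram matrix under $\nu_S$ is at most $(2/\alpha)I$. The empirical Gram matrix has at most $(d+1)^4$ entries, each of variance at most $C/(\alpha n')$. By Markov's inequality, it is within $2/\alpha$ of its mean in Frobenius norm, except with probability $\delta/3$. ∎
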